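# Recovery of Generic Low-Rank Parameter Matrices under Minimal Excitation: The Critical Rank in Stochastic Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stochastic regression with $d$ regressors, $n$ outputs, Gaussian noise and arbitrary feedback. By a theorem of Sternby, recursive least squares (RLS) is consistent at almost every parameter matrix whenever the smallest eigenvalue of the information matrix $G_N$ diverges. Low-rank matrices form a null set, so the theorem does not cover them. We show that it holds at almost every matrix of rank $r\ge1$ if and only if $r\ge\min(d-1,n)$. Below this critical rank, there is a feedback law with bounded regressors and divergent information under which every estimator fails at almost every rank-$r$ matrix, even when $r$ is known. We also find the excitation that restores consistency. Online reduced-rank regression converges at almost every rank-$r$ matrix $\Theta$ if, in addition, the ratio of the $r$-th eigenvalue of $\Theta^\top G_N\Theta$ to $\log\lambda_{\max}\{G_N\}$ has upper limit greater than $d-r-1$. No estimator improves this constant. Finally, we give a tuning-free rank criterion that is generically consistent whenever any rank estimator is.

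## I. Introduction

Low-rank structure is usually expected to make a parameter matrix easier to estimate, since it removes degrees of freedom. This work asks whether it also reduces the excitation needed to identify the feedback system
$$y_{k+1}=\Theta^\top\varphi_k+\varepsilon_{k+1},\qquad k\ge0,\quad \Theta\in\mathbb R^{d\times n}.\tag{1}$$

In multivariate statistics, reduced-rank regression goes back to [1], [8]. Data-driven rank selection is studied in [3], [20], and Bayesian criteria in [4], [7], [14]. These works do not treat arbitrary feedback.

In system identification, the benchmark is the condition of Lai and Wei [11],
$$\log\lambda_{\max}(N)/\lambda_{\min}(N)\longrightarrow0,\tag{2}$$
on the extreme eigenvalues of the information matrix. Under (2), Fu, Zhou, Hu and Zhao [5] recover the rank and the entries of a low-rank $\Theta$ by thresholding the singular values of the RLS estimate. An example in [11] shows that least squares can fail without (2). Logarithmic lower bounds for estimation from adaptive data appear in [9], [12]. They are worst-case bounds at a finite horizon. Recent rates for the particular closed loop of a self-tuning regulator are given in [13].

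For Gaussian noise, much less than (2) suffices at typical parameters. Sternby [19], Rootzén and Sternby [17], and Kumar [10] regard RLS as a Kalman filter. They obtain consistency at Lebesgue-almost every parameter under the sole condition $\lambda_{\min}(N)\to\infty$. The exceptional set can be nonempty [15].

All rank-deficient matrices could lie in that exceptional set. It is therefore natural to ask whether, in the setting of [5], the condition $\lambda_{\min}(N)\to\infty$ suffices for *almost every matrix of a given rank*. We have not found this question in the literature. Our answers are as follows.

- **(i)** For $r\ge1$, the condition suffices if and only if $r\ge\min(d-1,n)$. Sternby's theorem thus extends to the matrices of rank $d-1$, with an error bound free of $\lambda_{\max}(N)$. Below the critical rank no estimator works, although RLS works at almost every full-rank matrix.
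- **(ii)** Below the critical rank, the sharp threshold for the energy of the weakest signal direction is $(d-r-1)\log\lambda_{\max}(N)$. An observable eigenvalue gap decides on each trajectory whether recovery is possible.
- **(iii)** An explicit online criterion identifies the rank generically whenever any estimator does. In particular, it needs (2) only along a subsequence.

Section II formulates the problem and the algorithm. Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Frobenius norm and $\lambda_i\{A\}$ for the $i$-th largest eigenvalue of a symmetric matrix $A$. All projections are orthogonal. The $d\times n$ matrix $Z$ has independent $\mathcal N(0,1)$ entries. A constant $C$ depends only on $d$ and $n$. The positive constants $c,K$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the sample path.

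## II. Problem Formulation and Online Algorithm

For system (1), define
$$G_N=I_d+\sum_{k<N}\varphi_k\varphi_k^\top,\qquad P_N=G_N^{-1},\qquad \Theta_N=P_N\sum_{k<N}\varphi_ky_{k+1}^\top,$$
$$Q_N=\Theta_N^\top G_N\Theta_N,\qquad \ell_N=\log\det G_N .$$
Thus $\Theta_N$ is the RLS estimate. Let $\lambda_{\min}(N)$ and $\lambda_{\max}(N)$ be the extreme eigenvalues of $G_N$. The event of *minimal excitation* is
$$\mathcal E=\{\lambda_{\min}(N)\to\infty\}.$$

Let $\mathbb P_\Theta$ be the law of the data. A statement holds *generically in rank $r$* if it holds $\mathbb P_\Theta$-a.s. for almost every $\Theta$, with respect to volume on the manifold of rank-$r$ matrices. For $r=0$ this manifold is the single point $0$. An *estimator* is any sequence of measurable functions of the data. It may depend on the feedback law.

Let $q_1\ge\dots\ge q_n\ge0$ be the eigenvalues of $Q_N$, with orthonormal eigenvectors $v_1,\dots,v_n$. We usually suppress their time index. For $0\le s\le\min(d,n)$, set
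$$\widehat\Pi_N^{(s)}=\sum_{i\le s}v_iv_i^\top,\qquad X_N^{(s)}=\Theta_N\widehat\Pi_N^{(s)},\tag{3}$$
$$J_N(s)=\sum_{i\le s}(q_i-\ell_N)-\sum_{i\le s<j\le n}\log(1+q_i-q_j).\tag{4}$$

**Algorithm 1.** Start from $P_0=I_d$, $\Theta_0=0$, $Q_0=0$ and $\ell_0=0$. For $k=0,1,\dots$, perform two steps.

*Step 1: Recursive update.* With $a_k=(1+\varphi_k^\top P_k\varphi_k)^{-1}$ and $z_k=\Theta_k^\top\varphi_k$, put
$$\Theta_{k+1}=\Theta_k+a_kP_k\varphi_k(y_{k+1}-z_k)^\top,\qquad P_{k+1}=P_k-a_kP_k\varphi_k\varphi_k^\top P_k,$$
$$Q_{k+1}=Q_k+y_{k+1}y_{k+1}^\top-a_k(y_{k+1}-z_k)(y_{k+1}-z_k)^\top,\qquad \ell_{k+1}=\ell_k-\log a_k.\tag{5}$$

*Step 2: Recovery.* With $N=k+1$, let $\widehat r_N$ be the smallest maximizer of $J_N$, and put $X_N=X_N^{(\widehat r_N)}$.

**Remark 1.** The recursions follow from the matrix inversion lemma. Estimate (3) is classical reduced-rank regression [1], [8] with a ridge term. Criterion (4) is related to the Laplace approximation of [14]. It approximates twice a log marginal likelihood within a constant, uniformly in the data, even when eigenvalues coincide.

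## III. Theoretical Properties

The following assumptions are in force throughout.

**Assumption 1.** The noises $\varepsilon_k$ are independent with law $\mathcal N(0,I_n)$.

**Assumption 2.** The regressors are generated by a *feedback law*
$$\varphi_k=f_k(y_1,\dots,y_k,\xi_0,\dots,\xi_k).$$
The functions $f_k$ are Borel, and the exogenous sequence $\{\xi_k\}$ is independent of the noise. Neither the $f_k$ nor the law of $\{\xi_k\}$ depends on $\Theta$.

We write $\mathcal F_N=\sigma\{y_1,\dots,y_N,\xi_0,\dots,\xi_{N-1}\}$ and $\mathcal F_\infty=\bigvee_N\mathcal F_N$.

**Remark 2.** Assumption 2 covers ARX systems under any causal controller, stabilizing or not. A noise covariance $\Sigma>0$ is handled by replacing $y_k$ with $\Sigma^{-1/2}y_k$. Step 2 then requires $\Sigma$, while RLS does not. The results of [5] allow martingale difference noise and hold for every $\Theta$. Our positive results require Gaussian noise and omit a null set of matrices, in exchange for weaker excitation.

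Following the Bayesian embedding of [10], [19], we use auxiliary random parameters. For $0\le s\le\min(d,n)$, let $\Pi$ be a uniformly distributed rank-$s$ projection of $\mathbb R^n$, independent of $Z$. Let $\mathbb M_s$ be the joint law of $\Theta=Z\Pi$ and the data, with expectation $\mathbb E_s$.

Almost surely, $\Pi$ is the projection onto the row space of $\Theta$. The law of $Z\Pi$ has a positive density on the rank-$s$ manifold. Hence "generically in rank $s$" means "$\mathbb M_s$-a.s." Let $L_N(s)$ be the density of $\mathbb M_s$ with respect to $\mathbb M_0$ on $\mathcal F_N$.

We need three lemmas, proved in Appendices B–D.

**Lemma 1.** We have $|2\log L_N(s)-J_N(s)|\le C$. Under $\mathbb M_s$, given $\mathcal F_N$ and $\Pi$, the matrix $\Theta$ has the law of $(\Theta_N+P_N^{1/2}Z')\Pi$, where $Z'$ is an independent copy of $Z$. Moreover,
$$\overline\Pi_N:=\mathbb E_s[\Pi\mid\mathcal F_N]=\sum_i\pi_iv_iv_i^\top,\qquad 1\ge\pi_1\ge\dots\ge\pi_n\ge0,\qquad\sum_i\pi_i=s,$$
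and for $s\ge1$,
$$\sum_{i\le s}(q_i-q_s)(1-\pi_i)+\sum_{j>s}(q_s-q_j)\pi_j\le C.\tag{6}$$

The next lemma is a quantitative form of Sternby's argument.

**Lemma 2.** Let $\Theta=\Gamma Z\Pi$ for fixed projections $\Gamma$ and $\Pi$, and let $\overline\Theta_N=\mathbb E[\Theta\mid\mathcal F_N]$. Almost surely on $\mathcal E$,
$$\|G_N^{1/2}(\overline\Theta_N-\Theta)\|^2=o(\ell_N),\qquad \|\overline\Theta_N-\Theta\|^2=o\!\left(\frac{\log\lambda_{\min}(N)}{\lambda_{\min}(N)}\right).$$

Under $\mathbb M_s$, the ratio $L_N(t)/L_N(s)$ is a positive martingale, so it has a finite limit. Let $\mathcal C_{s,t}=\mathcal C_{t,s}$ be the event that this ratio converges to a point of $(0,\infty)$. By the Lebesgue decomposition, $\mathbb M_s$ and $\mathbb M_t$ have the same null sets among the $\mathcal F_\infty$-measurable subsets of $\mathcal C_{s,t}$. On this event, ranks $s$ and $t$ are confounded.

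Put
$$b_s=J_N(s)-J_N(s-1)=q_s-\ell_N+\sum_{i<s}\log(1+q_i-q_s)-\sum_{j>s}\log(1+q_s-q_j).\tag{7}$$
Lemma 1 and martingale convergence give, whenever the indices are in range,
$$\inf_N b_s>-\infty,\qquad \sup_N b_{s+1}<\infty,\qquad\mathbb M_s\text{-a.s.}\tag{8}$$

**Lemma 3.** Let $0\le s<t\le\min(d,n)$. On $\mathcal E\cap\mathcal C_{s,t}$, almost surely under $\mathbb M_s$ and under $\mathbb M_t$,
$$t\le d-1,\qquad \liminf_N\frac{q_t}{\lambda_{\min}(N)}>0,\qquad\limsup_N\frac{q_{s+1}}{\log\lambda_{\max}(N)}\le d-t .$$

### A. The Critical Rank

**Theorem 1.** For $1\le r\le\min(d,n)$, the following are equivalent.

- **(i)** $r\ge\min(d-1,n)$.
- **(ii)** For every feedback law, generically in rank $r$, the RLS estimate satisfies on $\mathcal E$
$$\|\Theta_N-\Theta\|=O\!\left(\sqrt{\frac{\log\lambda_{\min}(N)}{\lambda_{\min}(N)}}\right).\tag{9}$$
- **(iii)** For every feedback law, some estimator, which may use $r$, converges to $\Theta$ on $\mathcal E$, generically in rank $r$.

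*Proof.* The new positive case is $r=d-1<n$. Let $u$ be a unit left null vector of $\Theta$. The main step shows that no feedback law can concentrate information on this unknown direction without exciting all the others:
$$\lambda_{\min}(N)\ge c\log\big(1/u^\top P_Nu\big).$$
The necessity of (i) comes from Theorem 4. See Appendix E. ∎

**Remark 3.** Bound (9) is the bound of [5], [11] with $\lambda_{\max}$ replaced by $\lambda_{\min}$. The dichotomy is not governed by codimension. For $n\ge d\ge2$, rank $d-1$ has codimension $n-d+1$ and is recoverable. For $d=n+1\ge3$, rank $n-1$ has codimension $2$ and is not.

### B. Convergence of Estimates When the Rank Is Known

For $1\le r<\min(d,n)$, define
$$g_N=q_r-q_{r+1},\qquad \mathcal B=\Big\{\sup_Ng_N<\infty\Big\},\qquad\kappa_N=\lambda_r\{\Theta^\top G_N\Theta\}.$$

**Theorem 2.** For every feedback law, the following hold generically in rank $r$.

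- **(i)** On $\mathcal E\setminus\mathcal B$, we have $g_N\to\infty$ and $X_N^{(r)}\to\Theta$.
- **(ii)** Any given estimator fails to converge to $\Theta$ on $\mathcal B$.
- **(iii)** On $\mathcal E\cap\mathcal B$, we have $r\le d-2$ and $\limsup_N\kappa_N/\log\lambda_{\max}(N)\le d-r-1$.

In particular, $X_N^{(r)}\to\Theta$ on $\mathcal E$ whenever
$$\limsup_{N\to\infty}\frac{\kappa_N}{\log\lambda_{\max}(N)}>d-r-1.\tag{10}$$

*Proof.* The gap stays bounded exactly when rank $r$ is confounded with both neighboring ranks. The limiting conditional law of the row space then has no atoms. See Appendix F. ∎

If $\sigma_r(\Theta)$ is the smallest nonzero singular value of $\Theta$, then $\kappa_N\ge\sigma_r^2(\Theta)\lambda_{\min}(N)$. Thus (10) is weaker than (2).

### C. Convergence of Estimates for the Rank

**Theorem 3.** Fix any feedback law.

- **(i)** For $0\le r\le\min(d,n)$, generically in rank $r$, we have $\widehat r_N=r$ for all large $N$ and $X_N\to\Theta$ on the event
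$$\mathcal E\cap\Big\{\liminf_N\frac{\log\lambda_{\max}(N)}{\lambda_{\min}(N)}=0\Big\}.$$
If $r=d$, this holds on all of $\mathcal E$.
- **(ii)** If some rank estimator is eventually correct generically in every rank, then so is $\widehat r_N$.

*Proof.* The criterion can err infinitely often only on the events $\mathcal C_{r,s}$. See Appendix G. ∎

### D. A Feedback Law That Hides the Rank and the Row Space

Fix $1\le m\le\min(d-1,n)$, and put $p=d-m$ and $h_k=p/(k+1)$. Take a measurably chosen singular value decomposition of $G_k^{1/2}\Theta_k$. Its singular values are $\sqrt{q_i}$, its right basis is $v_1,\dots,v_n$, and we denote its left basis by $u_1,\dots,u_d$. Let the $\xi_k$ be independent and uniform on the unit sphere of $\mathbb R^p$. Define
$$\varphi_k=\sqrt{h_k}\;G_k^{1/2}\sum_{i=1}^p\xi_k(i)\,u_{m+i}.\tag{11}$$
This law makes the predicted output vanish in the $m$ leading estimated directions.

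**Theorem 4.** Under (11), the following hold.

- **(i)** For every $\Theta$, almost surely, $\sup_k\|\varphi_k\|<\infty$ and $\lambda_{\max}(N)=O(N)$.
- **(ii)** The laws $\mathbb M_0,\dots,\mathbb M_m$ are mutually absolutely continuous on $\mathcal F_\infty$. Hence no rank estimator is eventually correct generically in two of the ranks $0,\dots,m$.
- **(iii)** Generically in each rank $r\le m$, the RLS estimate converges to a matrix of rank exactly $m$, and
$$\lambda_{\min}(N)\asymp\log N,\qquad \Theta^\top G_N\Theta/\log N\to(d-m)\Pi,$$
where $\Pi$ projects onto the row space of $\Theta$.
- **(iv)** For $1\le r<m$, any given estimator fails to converge to $\Theta$, generically in rank $r$. Nor does it converge in probability on a set of rank-$r$ matrices of positive measure.

For $m=r+1$ and $r\ge1$, we have $\kappa_N/\log\lambda_{\max}(N)\to d-r-1$ generically in rank $r$. Thus "$>$" in (10) cannot be replaced by "$\ge$" for any estimator.

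*Proof.* We show that $q_1,\dots,q_m$ grow like $\ell_N$, while the remaining eigenvalues are $o(\ell_N)$. The squared Hellinger distances between the predictive laws are then summable. See Appendix H. ∎

**Remark 4.** For $m=n$, law (11) satisfies $\Theta_k^\top\varphi_k=0$, which is the certainty-equivalence equation of Åström and Wittenmark [2]. Related estimate-driven designs underlie the example in [11] and the lower bound in [12].

## IV. Examples

Both examples are analytical.

*Example 1)* Let $d=3$ and $n=m=2$. For $k\ge2$, law (11) takes $\varphi_k$ along the cross product of the two columns of $\Theta_k$, scaled so that $\varphi_k^\top P_k\varphi_k=1/(k+1)$. Under $\mathbb M_1$, given $\Pi$, the outputs are independent with
$$y_{k+1}\sim\mathcal N\big(0,\ I_2+\Pi/(k+1)\big).$$
Since $\sum_k(k+1)^{-2}<\infty$, the entire trajectory carries finite information about $\Pi$. Yet $\lambda_{\min}(N)$ diverges, and the signal energy $\sum_{k<N}\|\Theta^\top\varphi_k\|^2$ is asymptotic to $\log N$. For the transposed size $d=2$, $n=3$, Theorem 1 rules out such a failure under every feedback law.

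*Example 2)* The first simulation in [5] has $d=n=40$ and $r=4$. In these dimensions, the only positive ranks for which minimal excitation always suffices generically are $39$ and $40$. For $r=4$ and noise covariance $\sigma^2I_n$, the sharp threshold for $\kappa_N$ is $35\,\sigma^2\log\lambda_{\max}(N)$.

## V. Conclusions

Under feedback, a typical low-rank matrix can be harder to identify than a typical full-rank matrix. Minimal excitation suffices exactly down to rank $\min(d-1,n)$, and the sharp threshold below that rank is $(d-r-1)\log\lambda_{\max}(N)$. We have not addressed non-Gaussian noise, an unknown noise covariance in Step 2, or the optimality of rate (9).

## Appendix

### A. Preliminary Results

**Lemma A1** (Graczyk and Sawyer [6, Theorem 2.6], multiplicity $1/2$). Let $x_1\ge\dots\ge x_n$ and $w_1\ge\dots\ge w_n$. For a Haar-distributed orthogonal matrix $R$, the expectation of $\exp\operatorname{tr}\{R\operatorname{diag}(x)R^\top\operatorname{diag}(w)\}$ lies between $C^{-1}$ and $C$ times
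$$e^{\sum_ix_iw_i}\prod_{i<j}\big(1+(x_i-x_j)(w_i-w_j)\big)^{-1/2}.$$

**Lemma A2** (Robbins and Siegmund [16]). Let $Y_k,\beta_k\ge0$ be adapted to $\{\mathcal G_k\}$. If $\mathbb E[Y_{k+1}\mid\mathcal G_k]\le Y_k+\beta_k$ and $\sum_k\beta_k<\infty$ a.s., then $Y_k$ converges a.s. to a finite limit.

**Lemma A3** (Kabanov, Liptser and Shiryaev; see [18, Ch. VII, §6]). Let two probability measures $\mathbb Q,\mathbb Q'$ be equivalent on each $\mathcal G_k$, with density process $D_k=d\mathbb Q'/d\mathbb Q$. Put
$$H_k=1-\mathbb E_{\mathbb Q}\big[\sqrt{D_{k+1}/D_k}\mid\mathcal G_k\big].$$
If $\sum_kH_k<\infty$ almost surely under both measures, then they are equivalent on $\bigvee_k\mathcal G_k$.

### B. Proof of Lemma 1

The feedback law does not depend on $\Theta$. Hence the likelihood of $\Theta$ relative to $0$ is
$$\exp\Big(\operatorname{tr}\{\Theta^\top G_N\Theta_N\}-\tfrac12\operatorname{tr}\{\Theta^\top(G_N-I_d)\Theta\}\Big).$$
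Completing the square gives the stated conditional law of $\Theta$. It also shows that the likelihood ratio given $\Pi$ is
$$\exp\big(\tfrac12\operatorname{tr}\{\Pi Q_N\}-\tfrac s2\ell_N\big).\tag{12}$$
Apply Lemma A1 with $w_i=q_i$ and with $x_i=1/2$ for $i\le s$, $x_i=0$ otherwise. This gives the estimate for $L_N(s)$.

The conditional density of $\Pi$ is proportional to (12). It is invariant under sign changes of the $v_i$, so $\overline\Pi_N$ is diagonal in this basis. Exchanging $v_i$ and $v_j$ lowers $\operatorname{tr}\{\Pi Q_N\}$ by
$$(q_i-q_j)(v_i^\top\Pi v_i-v_j^\top\Pi v_j).$$
Pairing each $\Pi$ with its image therefore gives $\pi_i\ge\pi_j$ for $i<j$.

Finally, let $D=\sum_{i\le s}q_i-\operatorname{tr}\{\Pi Q_N\}\ge0$. Lemma A1, applied to $Q_N/2$ and to $Q_N$, gives $\mathbb E_s[e^{D/4}\mid\mathcal F_N]\le C$. The left side of (6) equals $\mathbb E_s[D\mid\mathcal F_N]$, so it is bounded. ∎

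### C. Proof of Lemma 2

Given $\mathcal F_N$, the vector $\operatorname{vec}\Theta$ is Gaussian. Its precision is the restriction of $I_n\otimes G_N$ to a subspace, so its covariance is at most $I_n\otimes P_N$.

For a stopping time $\tau$, put
$$W_\tau=\sup_{N\ge\tau}\|G_\tau^{1/2}(\overline\Theta_N-\Theta)\|^2,$$
with $W_\tau=0$ if $\tau=\infty$. Doob's $L^4$ inequality, conditionally on $\mathcal F_\tau$, gives $\mathbb EW_\tau^2\le C$. By the Borel–Cantelli lemma, $W_{\tau_j}=o(j)$ a.s. for any sequence of stopping times $\tau_j$.

Let $\tau_j$ be the first time that $\ell_N\ge j$. If $j\le\ell_N<j+1$, then $G_N\ge G_{\tau_j}$ and $\det G_N<e\det G_{\tau_j}$. Hence $G_N\le eG_{\tau_j}$, and the first bound follows.

For the second, let $\tau_j$ be the first time that $\log\lambda_{\min}(N)\ge j$. If $j\le\log\lambda_{\min}(N)<j+1$, then $\lambda_{\min}(N)I_d\le eG_{\tau_j}$, which suffices. ∎

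### D. Proof of Lemma 3

Under $\mathbb M_t$, Lemma 2 applied conditionally on $\Pi$ gives $\Theta_N\Pi\to\Theta$ on $\mathcal E$. So $\Theta_N$ is eventually bounded below on the $t$-dimensional range of $\Pi$. The image of this range meets the span of the leading $d-t+i$ eigenvectors of $G_N$ in dimension at least $i$. By the Courant–Fischer theorem, eventually
$$q_i\ge c\,\lambda_{d-t+i}\{G_N\},\qquad 1\le i\le t.\tag{13}$$

Under $\mathbb M_s$, the sequence $b_{s+1}$ is bounded above by (8). Both statements concern only the data, so both hold on $\mathcal E\cap\mathcal C_{s,t}$ under either measure.

Put $q=q_{s+1}$, which tends to infinity by (13). For $i\le s$, use $(1+q_i-q)(1+q)\ge1+q_i$. For $i>s$, use $0\le q_i\le q$. Then (7) gives
$$b_{s+1}\ge q-\ell_N+\sum_{i\le t}\log(1+q_i)-2n\log(1+q).$$
Combining this with (13), we obtain
$$q-2n\log(1+q)\le\sum_{i\le d-t}\log\lambda_i\{G_N\}+O(1)\le(d-t)\log\lambda_{\max}(N)+O(1).$$
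This excludes $t=d$ and proves the upper bound. The lower bound is (13) with $i=t$. ∎

### E. Proof of Theorem 1

Clearly (ii) implies (iii). If (i) fails, Theorem 4 with $m=r+1$ contradicts (iii). The proof of Theorem 4 does not use Theorem 1.

Assume (i). If $r=\min(d,n)$, Lemma 2 with $\Gamma=I_d$ and $\Pi=I_n$ gives (9). It remains to treat $r=d-1$ with $n\ge d\ge2$.

*Step 1: Reductions.* We may assume $\|\varphi_k\|\le1$. Otherwise, replace step $k$ by $n_k=\max(1,\lceil\|\varphi_k\|^2\rceil)$ steps with regressor $\varphi_k/\sqrt{n_k}$. Pass the sum of their outputs, divided by $\sqrt{n_k}$, to the original feedback law. At the ends of these blocks, the process $(G,\Theta_\cdot)$ has its original law, so (9) for the new law implies (9) for the old one. After this reduction, $G_{k+1}\le2G_k$.

Take $\Theta=(I_d-uu^\top)Z$, with $u$ uniform on the unit sphere. This law also has a positive density on the rank-$(d-1)$ manifold. By (8) and Fubini's theorem, we may fix $u$ and assume that $\inf_Nb_{d-1}>-\infty$ a.s.

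Let the columns of $U$ be an orthonormal basis of $u^\perp$, and define
$$\rho_N=\frac1{u^\top P_Nu},\qquad\zeta_N=\rho_N\Theta_N^\top u,\qquad e_N=\frac{\|\zeta_N\|^2}{\rho_N},\qquad A_N=U^\top G_NU.$$
Then $\rho_0=1$ and $\rho_k\le\rho_{k+1}\le2\rho_k$. Also $\rho_N\ge\lambda_{\min}(N)$ and $\det A_N=\det G_N/\rho_N$.

Under the prior $\Theta=Z$, the conditional law of $\Theta$ is that of $\Theta_N+P_N^{1/2}Z'$. Conditioning it on $\Theta^\top u=0$ gives the conditional mean under our prior:
$$\overline\Theta_N=\Theta_N-P_Nu\zeta_N^\top.$$
Direct calculation yields
$$u^\top\overline\Theta_N=0,\qquad Q_N=\overline\Theta_N^\top G_N\overline\Theta_N+\frac{\zeta_N\zeta_N^\top}{\rho_N},\qquad \|\Theta_N-\overline\Theta_N\|^2\le\frac{e_N}{\lambda_{\min}(N)}.\tag{14}$$
We now work on $\mathcal E$. By Lemma 2, it suffices to prove $e_N=O(\log\lambda_{\min}(N))$.

*Step 2: $e_N=O(\log\log\rho_N)$.* Under the prior $\Theta=Z$, the vector $\Theta^\top u$ has law $\mathcal N(0,I_n)$ and conditional law $\mathcal N(\Theta_N^\top u,\rho_N^{-1}I_n)$. By Bayes' formula,
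$$\exp\big(\alpha^\top\zeta_N-\tfrac12(\rho_N-1)\|\alpha\|^2\big)$$
is the likelihood ratio of our prior shifted by $u\alpha^\top$ to our prior. It is therefore a positive martingale with initial value $1$.

Let $\alpha$ range over the coordinate vectors multiplied by $\pm(e^{-j}\log j)^{1/2}$. By the maximal inequality and the Borel–Cantelli lemma, for all large $j$ and all $N$,
$$\alpha^\top\zeta_N\le2\log j+\tfrac12\rho_N\|\alpha\|^2.$$
Taking $j=\lfloor\log\rho_N\rfloor$ proves the claim.

*Step 3: $\lambda_{d-1}\{A_N\}\ge c\log\rho_N$ eventually.* The sequence $\overline\Theta_N$ is bounded. By (14) and Weyl's inequality,
$$q_i\le K\lambda_i\{A_N\}+e_N,\qquad i\le d-1.\tag{15}$$
Since $A_N\ge I_{d-1}$, it follows that
$$\sum_{i\le d-2}\log(1+q_i)\le\log\det A_N+O(\log(2+e_N))=\ell_N-(1-o(1))\log\rho_N.$$
As $b_{d-1}$ is bounded below, (7) gives $q_{d-1}\ge(1-o(1))\log\rho_N$. The claim follows from (15) and Step 2.

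*Step 4: $\lambda_{\min}(N)\ge c\log\rho_N$ eventually.* Let $w$ be a unit eigenvector of $G_N$ for $\lambda=\lambda_{\min}(N)$. If $\lambda\ge\sqrt{\rho_N}$, there is nothing to prove. Otherwise the Cauchy–Schwarz inequality gives
$$(u^\top w)^2\le\lambda/\rho_N\le\rho_N^{-1/2}.$$
Let $t$ be the first time that $\rho_t\ge\sqrt{\rho_N}/8$. Then $t\le N$ and $t\to\infty$ with $N$. For large $N$, we also have $\rho_t\le\sqrt{\rho_N}/4$.

Put $w_0=w-\rho_t(u^\top w)P_tu$, so that $u^\top w_0=0$. Since $P_t\le I_d$,
$$\|w-w_0\|^2\le\rho_t(u^\top w)^2\le\tfrac14.$$
Since $G_t\le G_N$,
$$w_0^\top G_tw_0=w^\top G_tw-\rho_t(u^\top w)^2\le\lambda.$$
Thus $\lambda\ge\lambda_{d-1}\{A_t\}/4$. Step 3 at time $t$ proves the claim.

Steps 2 and 4 give $e_N=O(\log\lambda_{\min}(N))$, as required. ∎

### F. Proof of Theorem 2

We work under $\mathbb M_r$. Subtracting the expressions (7) term by term gives
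$$g_N-n\log(1+g_N)\le b_r-b_{r+1}\le g_N.$$
By Lemma 1,
$$b_{r+1}-b_r=2\log\Big(\frac{L_N(r-1)}{L_N(r)}\cdot\frac{L_N(r+1)}{L_N(r)}\Big)+O(1).$$
Both ratios have finite limits. Therefore, up to null sets,
$$\mathcal B=\mathcal C_{r-1,r}\cap\mathcal C_{r,r+1},\qquad\mathcal B^c=\{g_N\to\infty\}.\tag{16}$$

*Part (i).* The martingale $\overline\Pi_N$ converges to $\overline\Pi_\infty=\mathbb E_r[\Pi\mid\mathcal F_\infty]$. By (6),
$$\|\overline\Pi_N-\widehat\Pi_N^{(r)}\|\le2\sum_{j>r}\pi_j\le C/g_N.$$
So on $\mathcal B^c$ the limit is a rank-$r$ projection, and
$$\mathbb E_r\big[\|\Pi-\overline\Pi_\infty\|^2\mid\mathcal F_\infty\big]=r-\|\overline\Pi_\infty\|^2=0.$$
On $\mathcal E\setminus\mathcal B$, Lemma 2 now shows that $\Theta=\lim_N\Theta_N\overline\Pi_\infty$ is determined by the data. Hence the martingale $\mathbb E_r[\Theta\mid\mathcal F_N]=\Theta_N\overline\Pi_N$ converges to $\Theta$ there. Since $\pi_i\to1$ for $i\le r$,
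$$X_N^{(r)}=\Theta_N\overline\Pi_N\sum_{i\le r}\pi_i^{-1}v_iv_i^\top\longrightarrow\Theta\Pi=\Theta.$$

*Part (ii).* Let $\mu_N$ be the conditional law of $\Pi$ given $\mathcal F_N$. Almost surely it converges weakly to $\mu_\infty$, the conditional law given $\mathcal F_\infty$. Fix such a path in $\mathcal B$.

Choose a subsequence along which each $v_i$ converges and each $q_i-q_r$ converges in $[-\infty,\infty]$. Let $V_+$, $V_0$ and $V_-$ be spanned by the limit vectors for which this difference tends to $+\infty$, to a finite value, and to $-\infty$, respectively. Both indices $r$ and $r+1$ belong to the finite class.

By (6), the range of $\mu_\infty$-almost every $\Pi$ contains $V_+$ and is orthogonal to $V_-$. It therefore equals $V_+\oplus W$ for a subspace $W$ with $\{0\}\ne W\subsetneq V_0$.

Let $R$ be an orthogonal map acting as the identity on $V_0^\perp$. Let $R_N\to R$ have the same matrix in the basis $v_i(N)$ as $R$ has in the limit basis. Along the subsequence, $\|R_N^\top Q_NR_N-Q_N\|$ is bounded uniformly in $N$ and $R$. By (12), the image of $\mu_N$ under conjugation by $R_N$ is at most $K\mu_N$. Passing to the limit, the image of $\mu_\infty$ under conjugation by $R$ is at most $K\mu_\infty$.

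An atom of mass $\delta>0$ would thus force mass at least $\delta/K$ at every point of an infinite orbit. So $\mu_\infty$ has no atoms. Since $\Theta$ determines $\Pi$,
$$\mathbb M_r\big(\mathcal B\cap\{\widetilde\Theta=\Theta\}\big)=0\quad\text{for every }\mathcal F_\infty\text{-measurable }\widetilde\Theta.\tag{17}$$
Apply this to the limit of the given estimator, defined as $0$ where no limit exists.

*Part (iii).* By (16), on $\mathcal B$ the event $\mathcal C_{r-1,r+1}$ occurs, and the three laws $\mathbb M_{r-1},\mathbb M_r,\mathbb M_{r+1}$ are equivalent. Lemma 3 gives $r+1\le d-1$ and
$$\limsup_Nq_r/\log\lambda_{\max}(N)\le d-r-1.$$
The $r$-th singular value of $G_N^{1/2}\Theta_N\Pi$ is at most $\sqrt{q_r}$. Lemma 2 therefore gives $\sqrt{\kappa_N}\le\sqrt{q_r}+o(\sqrt{\ell_N})$. Since $\ell_N\le d\log\lambda_{\max}(N)$, the claim follows. ∎

### G. Proof of Theorem 3

Work under $\mathbb M_r$, outside $\bigcup_{s\ne r}\mathcal C_{r,s}$. There $L_N(s)/L_N(r)\to0$ for each $s\ne r$, so Lemma 1 gives $\widehat r_N=r$ eventually.

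If $\mathcal E$ also occurs, then $X_N\to\Theta$. This is trivial for $r=0$. For $r=\min(d,n)$, we have $X_N^{(r)}=\Theta_N$ and Lemma 2 applies. For the other ranks, use (16) and Theorem 2(i).

On $\mathcal E\cap\mathcal C_{r,s}$, Lemma 3 gives $r\le d-1$ and $\lambda_{\min}(N)=O(\log\lambda_{\max}(N))$. This proves (i).

Under the hypothesis of (ii), the laws $\mathbb M_s$ are pairwise singular on $\mathcal F_\infty$. Each $\mathcal C_{r,s}$ with $s\ne r$ is then $\mathbb M_r$-null, which proves (ii). ∎

### H. Proof of Theorem 4

Put $T_k=\sum_{i>m}q_i(k)$ and $\mathcal G_k=\mathcal F_k\vee\sigma\{\xi_k\}$. Abbreviate $a=a_k$, $h=h_k$, $z=z_k$, $y=y_{k+1}$ and $\widehat\Pi=\widehat\Pi_k^{(m)}$.

Law (11) gives $\varphi_k^\top P_k\varphi_k=h$. Hence $a=1/(1+h)$, and $\ell_k=p\log k+O(1)$ is deterministic. Also,
$$\widehat\Pi z=0,\qquad\|z\|^2\le hT_k,\qquad\mathbb E[\|z\|^2\mid\mathcal F_k]=hT_k/p.\tag{18}$$
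Recursion (5) reads
$$Q_{k+1}-Q_k=(1-a)yy^\top+a(yz^\top+zy^\top-zz^\top).\tag{19}$$
By Lemma 1, under $\mathbb M_s$ and given $\mathcal G_k$ and $\Pi$,
$$y\sim\mathcal N(\Pi z,\ I_n+h\Pi).\tag{20}$$
These relations show inductively that $\mathbb E_s\operatorname{tr}Q_k<\infty$. If $m=n$, then $z=0$ and $T_k=0$, and we set $\pi_{m+1}=0$.

*Step 1: Proof of (i).* Under any $\mathbb P_\Theta$,
$$\mathbb E[\|\varphi_k\|^2\mid\mathcal F_k]\le\operatorname{tr}G_k/(k+1).$$
Hence $\operatorname{tr}G_k/(k+1)$ is a positive supermartingale and is a.s. bounded. Since $\|\varphi_k\|^2\le h_k\operatorname{tr}G_k$, assertion (i) follows.

In Steps 2–4 we work under $\mathbb M_s$ for a fixed $0\le s\le m$.

*Step 2: An energy bound.* By (19) and (20),
$$\mathbb E_s\operatorname{tr}\{(I_n-\Pi)(Q_{k+1}-Q_k)\}=(1-a)(n-s)-a\,\mathbb E_s\|(I_n-\Pi)z\|^2.$$
Lemma 1 gives $\pi_{m+1}\le m/(m+1)$. Since $\widehat\Pi z=0$,
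$$\mathbb E_s[\|(I_n-\Pi)z\|^2\mid\mathcal G_k]\ge\|z\|^2/(m+1).$$
Sum over $k$, using $Q_N\ge0$ and $a\ge1/(1+p)$. With (18), this gives $\sum_{k<N}h_k\mathbb E_sT_k\le C\ell_N$. Grouping the times by the dyadic size of $\ell_k$, we obtain
$$\sum_{k\ge1}\frac{h_k(1+T_k)}{\ell_k^2}<\infty\quad\text{a.s.}\tag{21}$$
Since $\sum_kh_k/\ell_k=\infty$, it follows that $\liminf_kT_k/\ell_k=0$.

Moreover, (18)–(20) give
$$\mathbb E_s[\operatorname{tr}Q_{k+1}\mid\mathcal G_k]\le\operatorname{tr}Q_k+Ch_k(1+T_k).$$
Lemma A2, applied to $\operatorname{tr}Q_k/\ell_k^2$, yields $q_1=O(\ell_k^2)$.

*Step 3: The leading eigenvalues.* If $s\ge1$, then (7), (8) and Step 2 give
$$q_s\ge\ell_k-(s-1)\log(1+q_1)-O(1)=(1-o(1))\ell_k.\tag{22}$$
If $s=0$, the upper bound on $b_1$ gives $q_1\le(1+o(1))\ell_k$. By Ky Fan's maximum principle, (18) and (19),
$$\sum_{i\le m}q_i(k+1)\ge\operatorname{tr}\{\widehat\Pi Q_{k+1}\}=\sum_{i\le m}q_i(k)+(1-a_k)\|\widehat\Pi y\|^2.$$
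Under $\mathbb M_0$, the variable $\|\widehat\Pi y\|^2$ is conditionally $\chi_m^2$. Since $\sum_k(1-a_k)^2<\infty$, martingale convergence gives $\sum_{i\le m}q_i\ge m\ell_k-O(1)$. Therefore
$$q_i/\ell_k\to1\quad\text{for }1\le i\le m,\qquad\mathbb M_0\text{-a.s.}\tag{23}$$

*Step 4: $T_k=o(\ell_k)$.* Let $\mathcal D_k=\{q_s<\ell_k/2\}$ if $s\ge1$, and let $\mathcal D_k$ be empty if $s=0$. By (22), only finitely many of these events occur.

Suppose that $T_k\le\ell_k/4$ and that $\mathcal D_k$ does not occur. Then $\|z\|^2\le h_k\ell_k/4\le C$. Also $T_k\pi_{m+1}\le C$. This is trivial if $s=0$ or $m=n$, and otherwise follows from (6), because $q_s-q_{m+1}\ge\ell_k/4\ge T_k$.

By Ky Fan's principle and (19),
$$0\le T_{k+1}\le\operatorname{tr}\{(I_n-\widehat\Pi)Q_{k+1}\}\le T_k+\Delta,\qquad\Delta=h\|y\|^2+2az^\top y.$$
By (20),
$$\mathbb E_s[\Delta\mid\mathcal G_k]\le Ch+2\pi_{m+1}\|z\|^2,\qquad\mathbb E_s[\Delta^2\mid\mathcal G_k]\le C(h^2+\|z\|^2).$$
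Consequently, $\mathbb E_s[T_{k+1}^2\mid\mathcal G_k]\le T_k^2+Ch_k(1+T_k)$ in this case.

Put $Y_k=\min(T_k^2/\ell_k^2,\,1/16)$. When $T_k>\ell_k/4$, we have $Y_{k+1}\le Y_k$ trivially. So in all cases,
$$\mathbb E_s[Y_{k+1}\mid\mathcal G_k]\le Y_k+Ch_k(1+T_k)/\ell_k^2+\mathbb I_{\mathcal D_k}.$$
By (21) and Lemma A2, $Y_k$ converges. Its lower limit is zero by Step 2, which proves the claim.

*Step 5: Proof of (ii).* Fix $1\le j\le m$, and let $\overline\Pi_k$ be computed under $\mathbb M_j$. Let $f_\Pi$ be the density of (20) with respect to $\mathcal N(0,I_n)$, and let $\|\cdot\|_2$ be the $L^2$ norm for the latter measure.

The projection of $f_\Pi$ onto affine functions is $1+y^\top\Pi z$. For $h\le1/2$ and $\|z\|\le1$, a Gaussian integral gives
$$\|f_\Pi-1-y^\top\Pi z\|_2^2=(1-h^2)^{-j/2}\exp\Big(\frac{\|\Pi z\|^2}{1-h}\Big)-1-\|\Pi z\|^2\le C(h+\|z\|^2)^2.$$
The ratio $f=L_{k+1}(j)/L_k(j)$ is the average of $f_\Pi$ over the conditional law of $\Pi$. Thus the quantity in Lemma A3 satisfies
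$$H_k=\tfrac12\|\sqrt f-1\|_2^2\le\tfrac12\|f-1\|_2^2\le\|\overline\Pi_kz\|^2+C(h+\|z\|^2)^2.$$

Under both $\mathbb M_j$ and $\mathbb M_0$, Steps 3 and 4 give $q_j\ge\ell_k/2$ eventually and $T_k=o(\ell_k)$. Hence $z_k\to0$, and (6) gives $\pi_{m+1}=O(1/\ell_k)$. Therefore
$$H_k=O\Big(\frac{h_kT_k}{\ell_k^2}+\frac{\log^2k}{k^2}\Big).$$
By (21), this is summable under both measures. Lemma A3 proves (ii).

*Step 6: Signal growth.* Work under $\mathbb M_r$ with $1\le r\le m$. Given $\Pi$, the reciprocal of (12) is a positive martingale. Hence $\operatorname{tr}\{\Pi Q_N\}\ge r\ell_N-O(1)$.

By (ii) and (23), $q_1/\ell_N\to1$. The $r$ eigenvalues of $\Pi Q_N\Pi/\ell_N$ on the range of $\Pi$ must therefore all tend to $1$. The first bound in Lemma 2 used only $\ell_N\to\infty$, so it applies here and gives
$$\Theta^\top G_N\Theta/\ell_N\to\Pi.\tag{24}$$
For $r=0$ this is trivial.

*Step 7: Proof of (iii).* Apart from (24), the assertions of (iii) concern only the data. By (ii), it suffices to prove them under $\mathbb M_m$. There (24) already gives $\lambda_{\min}(N)=O(\log N)$.

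The martingale $\Theta_k\overline\Pi_k=\mathbb E_m[\Theta\mid\mathcal F_k]$ is a.s. bounded, and $\pi_m\ge1/n$ by Lemma 1. Thus $\Theta_kv_i$ is bounded for $i\le m$. By (22), eventually
$$\sum_{i\le m}u_i^\top P_ku_i=\sum_{i\le m}\frac{\|\Theta_kv_i\|^2}{q_i}\le\frac K{\ell_k}.$$
Put $x_k=\operatorname{tr}P_k$ and
$$\delta_k=1-\frac{x_{k+1}}{x_k}=\frac{a_k\|P_k\varphi_k\|^2}{x_k}\in[0,h_k].$$
By (11), eventually
$$\mathbb E_m[\delta_k\mid\mathcal F_k]\ge\frac1{k+1+p}\Big(1-\frac K{x_k\ell_k}\Big).$$
Let $\eta_k=\mathbb E_m[\delta_k\mid\mathcal F_k]-\delta_k$. These martingale differences are bounded by $h_k$, so $\sum_k\eta_k$ converges.

The sequence $w_k=\log(x_k\ell_k)$ satisfies
$$w_{k+1}-w_k\le-\delta_k+h_k/\ell_k.$$
Its upward increments therefore tend to zero. For large $k$, we also have $w_{k+1}-w_k\le\eta_k$ whenever $w_k\ge\log(2K)$. Summing over each excursion above $\log(2K)$ shows that $w_k$ is bounded above. Hence
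$$\lambda_{\min}(N)\ge1/x_N\ge c\log N.$$

If $m=n$, Lemma 2 now gives $\Theta_N\to\Theta$. If $m<n$, then $q_m-q_{m+1}\to\infty$, so Theorem 2(i) gives $X_N^{(m)}\to\Theta$. In addition,
$$\|\Theta_N-X_N^{(m)}\|^2\le T_N/\lambda_{\min}(N)\to0.$$
In either case $\Theta_N$ converges to a matrix of rank $m$.

*Step 8: Proof of (iv) and sharpness.* For $1\le r<m$, assertion (ii) and (16) give $\mathbb M_r(\mathcal B)=1$. Theorem 2(ii) then excludes almost sure convergence.

Suppose an estimator converged in probability for all $\Theta$ in a set of positive measure. On that set it would converge in $\mathbb M_r$-measure, and hence almost surely along a subsequence. This contradicts (17).

Finally, let $m=r+1$. Assertions (i) and (iii) give
$$\liminf_N\kappa_N/\log\lambda_{\max}(N)\ge d-r-1,$$
and Theorem 2(iii) gives the matching upper bound. ∎
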